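\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\Sp}{Sp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\newcommand{\Kold}{K_{\rm old}}
\newcommand{\Knew}{K_{\rm new}}
\newcommand{\dO}{\partial\Omega}

\begin{document}
\title{An Additive Comparison of the Double Layer and Cauchy Bounds for Convex and Smooth $K$-Spectral Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A region $\Omega$ containing the spectrum of a bounded Hilbert space operator $A$ is a $K$-spectral set with $K=K_C$, the boundary integral of the resolvent norm divided by $2\pi$. The bounds of Crouzeix and Greenbaum use instead the integral $J$ of the negative part of the lowest spectral point of the double layer kernel. Greenbaum and Wellen compared the two integrands pointwise, which gives $J\le 2K_C$. We show that the factor $2$ is optimal over all regions, but that $J\le K_C-\frac12$ whenever $\Omega$ is convex. If $\Omega$ is smooth, then $J-K_C$ is bounded above in terms of $\Omega$ alone. For an $n$ by $n$ matrix we show that the $L^1$ distance between the two integrands is at most $C(n+K_0)$, where $K_0$ is the value of $K_C$ for a normal matrix with the same eigenvalues. The constant $C$ is absolute for convex regions and depends only on $\Omega$ for smooth ones. On smooth convex regions the order $n+K_0$ is attained for every prescribed spectrum. No rank one approximation of the resolvent is assumed.
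\end{abstract}

\paragraph{Mathematical subject classifications:} 47A25; 47A30; 15A60

\noindent{\bf Keywords:} spectral set, resolvent, double layer potential, numerical range

\section{Introduction}
Let $A$ be a square matrix or a bounded operator on a complex Hilbert space, and let $\Omega$ be a bounded open set with rectifiable boundary that contains the spectrum $\Sp(A)$. We call $\overline\Omega$ a $K$-spectral set for $A$ when
\[
\|f(A)\|\le K\sup_{z\in\Omega}|f(z)|
\]
for every rational function $f$ bounded on $\Omega$. With $R(z)=(zI-A)^{-1}$, the Cauchy integral formula supplies the value
\begin{equation}\label{KC}
K_C=\frac1{2\pi}\int_{\dO}\|R(\zeta)\|\,ds .
\end{equation}
Other values come from the double layer kernel. Let $\nu$ be the outward unit normal at $\zeta=\zeta(s)$, let $\lambda_{\min}$ denote the lowest point of the spectrum of a self-adjoint operator, and put
\begin{equation}\label{Jdef}
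\mu=\frac{\nu R(\zeta)+\bar\nu R(\zeta)^*}{2\pi},\qquad
\gamma=\max\{0,-\lambda_{\min}(\mu)\},\qquad
J=\int_{\dO}\gamma\,ds .
\end{equation}
Integrals of this kind were used in \cite{CGL,CG}, and they lead to a value $\Kold$ that is about $2J$ when $J$ is large. After Crouzeix's conjecture was proved \cite{Jin,LS}, Crouzeix and Greenbaum \cite{CG2} used the method of \cite{LS} to obtain the value $\Knew=2+J$.

Greenbaum and Wellen \cite{GW} compared $\Kold$ with $K_C$. From $\gamma\le\|R(\zeta)\|/\pi$ one has $J\le2K_C$, so $\Kold$ can be worse than $K_C$ by a factor of about $4$ at most. In their highly nonnormal examples $\gamma$ was close to $\|R(\zeta)\|/(2\pi)$. They explained this in part by observing that, near an ill-conditioned eigenvalue, the resolvent resembles a rank one matrix whose numerical range is almost a disk about the origin. Regions where the resolvent is nearly of rank one were studied in \cite{GKS}. Under the same approximation, it is concluded in \cite[Section 4.5]{CG2} that the new bound is roughly $2+K_C$.

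We ask whether the {\em integrals} $J$ and $K_C$ satisfy a relation that needs no such approximation and that cannot be seen by comparing the integrands at a single point. They do. If $\Omega$ is convex, then every operator satisfies
\begin{equation}\label{intro1}
J\le K_C-\tfrac12 .
\end{equation}
If $\Omega$ is smooth but not necessarily convex, then $J-K_C$ is bounded above by an explicit geometric constant. If, in addition, $\|R(\zeta)\|\ge1/\epsilon$ on $\dO$, then
\begin{equation}\label{intro2}
\Knew\le K_C+C_\Omega\sqrt\epsilon .
\end{equation}
Thus, on a fixed smooth region, the excess of $2$ suggested by the disk approximation disappears as the resolvent becomes large. Some dependence on the geometry is necessary: on disks with many small holes, $J/K_C$ can be arbitrarily close to $2$.

For $n$ by $n$ matrices we also prove a two-sided estimate,
\begin{equation}\label{intro3}
\int_{\dO}\Big|\gamma-\frac{\|R(\zeta)\|}{2\pi}\Big|\,ds\le C(n+K_0),
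\qquad K_0:=\frac1{2\pi}\int_{\dO}\frac{ds}{\dist(\zeta,\Sp(A))},
\end{equation}
where $C$ is absolute if $\Omega$ is convex and depends only on $\Omega$ if $\Omega$ is smooth. The right side involves $A$ only through its dimension and eigenvalues. With these and the region fixed, nonnormality can make $J$ and $K_C$ as large as we please (for $n\ge2$), but it cannot separate them by more than a fixed amount. For smooth convex regions the order $n+K_0$ is the correct one, whatever the eigenvalues are.

The proof of (\ref{intro1}) is modeled on the level set method of Nicola and Tilli \cite{NT}, in the hyperbolic form due to Kulikov \cite{Kul}. When $\Omega$ is a disk, Kulikov's theorem can be applied directly. For other regions we replace the isoperimetric inequality by an integration along the normals to $\dO$.

The paper is arranged as follows. Section \ref{previous} fixes notation and recalls the double layer bounds. Section \ref{upper} contains the upper bounds on $J$, and section \ref{relation} contains the proof of (\ref{intro3}). In section \ref{applications} we translate these into statements about $K$ values and give examples showing in what sense they are sharp. Section \ref{summary} has some closing remarks.

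\section{Results from \cite{CG} and \cite{CG2}}\label{previous}

\subsection{Notation}
Throughout, $\Omega$ is a bounded open set containing $\Sp(A)$, and it is either convex or smooth. By {\em smooth} we mean that $\dO$ consists of finitely many disjoint $C^\infty$ Jordan curves with $\Omega$ lying locally on one side. A smooth region need not be connected or simply connected, and a convex region may have corners. We write $L$ for the length of $\dO$, ${\cal D}(w,a)$ for the open disk of radius $a$ about $w$, and
\[
\sigma(z)=1/\|R(z)\|,\qquad \delta(z)=\dist(z,\Sp(A)),\qquad d(z)=\dist(z,\Omega),
\]
with $\sigma=0$ on $\Sp(A)$. We use the standard facts that $\sigma$ is Lipschitz with constant $1$ and that $-\log\sigma$ is subharmonic off the spectrum; see \cite{TE}. For the potential theory used below, see \cite{Ran}.

If $\Omega$ is smooth, $\kappa$ denotes the curvature of $\dO$, with the sign that makes it nonnegative for convex regions. A number $\rho\in(0,\infty]$ is a {\em collar width} if $(\zeta,x)\mapsto\zeta+x\nu$ is a diffeomorphism of $\dO\times(0,\rho)$ onto $\{0<d<\rho\}$, with $d(\zeta+x\nu)=x$. In these coordinates the area element is $(1+\kappa x)\,dx\,ds$. Every smooth region has a finite collar width, and for a smooth convex region one may also take $\rho=\infty$.

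\subsection{The Double Layer Bounds}
Let $c_1$ be the supremum of the modulus on $\Omega$ of the Cauchy transform of $\bar f$, over rational $f$ with $|f|\le1$ on $\Omega$. It depends only on $\Omega$, it is finite for the regions considered here, and $c_1\le1$ if $\Omega$ is convex \cite[Lemma 1]{CG}.

\begin{theorem}[\cite{CG,GW,CG2}]\label{thm:known}
The set $\overline\Omega$ is a $K$-spectral set for $A$ with either of the values
\[
\Kold=1+J+\sqrt{(1+J)^2+c_1},\qquad \Knew=2+J .
\]
\end{theorem}

The first value combines \cite[Theorem 2]{CG} with \cite[Section 3.2]{GW}. The second comes from \cite[Theorem 1]{CG2}, which gives $K=\max\{m,1+\sqrt{m/2}\}$ with $m=2-\int\lambda\,ds$ for any bounded measurable $\lambda\le\lambda_{\min}(\mu)$; we have taken $\lambda=-\gamma$. Since $\lambda_{\min}(\mu)\le1/(\pi\delta(\zeta))$, the best choice of $\lambda$ improves on $\Knew$ by at most $2K_0$, which is within the error term in (\ref{intro3}).

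\subsection{Disks Tangent to the Boundary}
The function $\gamma$ can be read off from the resolvent norm along the outward normal. Part (i) of the next lemma restates an estimate from \cite{CG} (see \cite[Lemma 2(3)]{CG2}), and part (ii) is a quantitative converse.

\begin{lemma}\label{lem:disk}
Let $\zeta\in\dO$ be a point where $\nu$ exists, let $x>0$, and suppose $\xi=\zeta+x\nu\notin\Sp(A)$.
\begin{enumerate}
\item[(i)] If $2\pi\gamma x>1$, then $\sigma(\xi)<x$.
\item[(ii)] If $2\pi\gamma x\le1$, then $\sigma(\xi)^2\ge x^2+(1-2\pi\gamma x)\,\sigma(\zeta)^2$.
\end{enumerate}
In particular, $\sigma(\xi)\ge x$ implies $2\pi\gamma\le1/x$, and $\sigma(\xi)=x$ implies $2\pi\gamma=1/x$.
\end{lemma}

\begin{proof}
For a unit vector $v$ put $y=(\zeta I-A)v$. Then $\|y\|\ge\sigma(\zeta)$ and
\[
\|(\xi I-A)v\|^2=\|y+x\nu R(\zeta)y\|^2=x^2+\langle(I+2\pi x\mu)y,y\rangle .
\]
Every nonzero vector is a multiple of such a $y$, so in case (i) the last term is negative for some $v$. In case (ii) it is at least $(1-2\pi\gamma x)\sigma(\zeta)^2$ for all $v$.
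\end{proof}

\section{Upper Bounds on the Double Layer Integral}\label{upper}
In this section $A$ is any bounded operator with spectrum in $\Omega$. Lemma \ref{lem:disk} says that $2\pi\gamma$ is the resolvent norm at a point displaced outward from $\zeta$, provided the equation $\sigma(\zeta+x\nu)=x$ has a solution. Subharmonicity suggests that moving outward should decrease the resolvent norm on average. The difficulty is that the displacement itself depends on the resolvent.

\subsection{Integration along the Normals}
Let $\Omega$ be smooth with collar width $\rho$, let $\eta>0$, and define
\[
\tau=\frac{\min\{\sigma,\rho\}}{1+\eta},\qquad u=-\log\tau .
\]
Then $\tau$ has Lipschitz constant less than $1$, and $u$ is subharmonic off the spectrum. Let $\omega=\frac1{2\pi}\Delta u\ge0$ be its Riesz measure. Near infinity, $u+\theta\log|z|$ is bounded, where $\theta=1$ if $\rho=\infty$ and $\theta=0$ if $\rho<\infty$. Put $\varphi=\min\{1,d/\tau\}$ outside $\Omega$ and $\varphi=0$ in $\Omega$.

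On each normal there is exactly one $r=r(s)\in(0,\rho)$ with $\tau(\zeta+r\nu)=r$. For $0\le x\le r$, evaluate $\tau$ at $\zeta+x\nu$ and set
\[
p=\frac{\partial\tau}{\partial x},\qquad t=\frac x\tau ,\qquad\mbox{so that}\qquad
\frac{\partial t}{\partial x}=\frac{1-tp}{\tau}
\]
almost everywhere. Since $0\le t\le1$ and $|p|\le1/(1+\eta)$, the map $x\mapsto t$ is an increasing bi-Lipschitz map of $[0,r]$ onto $[0,1]$. We may therefore regard $p$ and $\tau$ as functions of $(s,t)$.

\begin{lemma}\label{lem:main}
With this notation,
\begin{equation}\label{master}
\frac1{2\pi}\int_{\dO}\frac{ds}{\tau(\zeta)}-J\ \ge\
\theta+\int\varphi\,d\omega+\frac1{2\pi}\int_{\dO}\int_0^1 t\Big(\frac{p^2}{2\tau}-\kappa p\Big)\,dt\,ds .
\end{equation}
\end{lemma}

\begin{proof}
The function $\varphi$ is Lipschitz. It equals $t$ on the bounded set $U=\{\zeta+x\nu:0<x<r\}$, and it equals $1$ on the rest of $\mathbb C\setminus\overline\Omega$. We treat the area integral
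\[
Q=\iint_U\nabla\varphi\cdot\nabla\log\tau
\]
in two ways.

For large $a$ let $\psi_a$ equal $1$ for $|z|\le a$, equal $2-\log|z|/\log a$ for $a\le|z|\le a^2$, and vanish for $|z|\ge a^2$. Then $\varphi\psi_a$ is Lipschitz with compact support in the resolvent set, where $u$ is locally Lipschitz. Writing $\bar u(a)$ for the mean of $u$ on $|z|=a$, we obtain
\[
2\pi\int\varphi\psi_a\,d\omega=-\iint\nabla(\varphi\psi_a)\cdot\nabla u
=Q+2\pi\,\frac{\bar u(a^2)-\bar u(a)}{\log a}.
\]
Letting $a\to\infty$ gives
\begin{equation}\label{Q1}
Q=2\pi\theta+2\pi\int\varphi\,d\omega .
\end{equation}

On the other hand, $\varphi=d/\tau$ in $U$, so almost everywhere in $U$
\[
\nabla\varphi\cdot\nabla\log\tau=\frac p{\tau^2}-\frac{x|\nabla\tau|^2}{\tau^3}\le\frac{p(1-tp)}{\tau^2}.
\]
The area element is $(1+\kappa t\tau)\,\tau(1-tp)^{-1}dt\,ds$, and hence
\begin{equation}\label{Q2}
Q\le\int_{\dO}\int_0^1\Big(\frac p\tau+\kappa tp\Big)\,dt\,ds .
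\end{equation}

Finally, $\sigma(\zeta+r\nu)\ge\tau(\zeta+r\nu)=r$, so $2\pi\gamma\le1/r$ by Lemma \ref{lem:disk}. It follows that
\[
\frac1{\tau(\zeta)}-2\pi\gamma\ \ge\ \frac1{\tau(\zeta)}-\frac1{\tau(\zeta+r\nu)}
=\int_0^r\frac p{\tau^2}\,dx
=\int_0^1\Big(\frac p\tau+\frac{tp^2}{\tau(1-tp)}\Big)\,dt .
\]
Use $0<1-tp\le2$ in the last term, integrate over $\dO$, and apply (\ref{Q2}) and (\ref{Q1}).
\end{proof}

\subsection{Convex Regions and Smooth Regions}

\begin{theorem}\label{thm:upper}
Let $A$ be a bounded operator with $\Sp(A)\subset\Omega$. If $\Omega$ is convex, then
\begin{equation}\label{convex}
J\le K_C-\tfrac12 .
\end{equation}
If $\Omega$ is smooth with finite collar width $\rho$, then
\begin{equation}\label{smooth}
J\le K_C+\frac L{2\pi\rho}+\frac1{4\pi}\int_{\dO}|\kappa|\,ds .
\end{equation}
\end{theorem}

\begin{proof}
Suppose $\Omega$ is smooth. In (\ref{master}) discard $\int\varphi\,d\omega$ and the term containing $p^2$, and use $|p|\le1$. Letting $\eta\to0$, we find
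\[
\frac1{2\pi}\int_{\dO}\max\{\|R(\zeta)\|,1/\rho\}\,ds-J\ge\theta-\frac1{4\pi}\int_{\dO}|\kappa|\,ds .
\]
For finite $\rho$ this implies (\ref{smooth}). If $\Omega$ is also convex, take $\rho=\infty$. Then $\theta=1$ and $\int|\kappa|\,ds=2\pi$, which gives (\ref{convex}).

An arbitrary convex $\Omega$ is a Hausdorff limit of smooth convex regions. Parametrize all the boundaries by the polar angle about a fixed point of $\Omega$. By convexity, the parametrizations converge uniformly and their derivatives converge boundedly almost everywhere. Since $R$ is continuous near $\dO$, both $J$ and $K_C$ pass to the limit.
\end{proof}

For a disk, the number $\frac12$ can be replaced by $1$, and then equality holds when $A$ is the center times $I$. This follows from \cite[Theorem 3.1]{Kul}, which states that for $h\in H^1$ the set $\{w:(1-|w|^2)|h(w)|>1\}$ has measure at most $\max\{\|h\|_{H^1}-1,0\}$ with respect to the density $\pi^{-1}(1-|w|^2)^{-2}$. Take $\Omega={\cal D}(0,1)$, and let $h$ be the outer function with modulus $\|(I-w^2A)^{-1}\|$ on the unit circle. Then $\|h\|_{H^1}=K_C\ge1$. Writing $w^{-2}=(1+x)\zeta$ with $|\zeta|=1$, we have by subharmonicity
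\[
(1-|w|^2)|h(w)|\ge(1-|w|^2)\|(I-w^2A)^{-1}\|=x\|R(\zeta+x\nu)\| .
\]
By Lemma \ref{lem:disk}(i) this exceeds $1$ when $2\pi\gamma x>1$. In these variables the measure is $x^{-2}dx\,d(\arg w)/(2\pi)$, so the set where $2\pi\gamma x>1$ has measure $J$. Thus $J\le K_C-1$.

\subsection{When the Resolvent is Large on the Whole Boundary}
The two terms discarded in the last proof determine the additive constant when the resolvent is large. The term containing $p^2$ absorbs the curvature. The Riesz measure records the fact that $R$ differs by a fixed scalar function from a function with a {\em double} zero at infinity.

\begin{theorem}\label{thm:large}
For each smooth $\Omega$ there is a constant $C_\Omega$ such that, if $\Sp(A)\subset\Omega$ and $\|R(\zeta)\|\ge1/\epsilon$ for all $\zeta\in\dO$, then
\[
2+J\le K_C+C_\Omega\sqrt\epsilon .
\]
\end{theorem}

\begin{proof}
Fix a finite collar width $\rho$ and a point $b\in\Omega$. The letter $C$ denotes constants depending only on $\Omega$ and these choices. By (\ref{smooth}) it suffices to consider $\epsilon$ below a threshold of the same kind. In particular we assume $\epsilon<\rho$, so that the left side of (\ref{master}) is $(1+\eta)K_C-J$. All estimates below are independent of $\eta$.

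Outside $\Omega$ we have $\tau\le\sigma\le\epsilon+d$. On a normal this reads $\tau\le\epsilon+t\tau$, or $\tau\le\epsilon/(1-t)$. Hence
\[
\kappa p-\frac{p^2}{2\tau}\le\min\Big\{|\kappa|,\frac{\kappa^2\tau}2\Big\}\le|\kappa|^{3/2}\sqrt{\frac\epsilon{1-t}},
\]
and the last term of (\ref{master}) is at least $-C\sqrt\epsilon$. It remains to show that
\begin{equation}\label{mass}
\int\varphi\,d\omega\ge2-C\sqrt\epsilon .
\end{equation}

Let $E$ be the unbounded component of $\mathbb C\setminus\overline\Omega$, and let $G$ be its Green function with pole at infinity, extended by zero. Since $\partial E$ is smooth, $G$ is smooth up to $\partial E$ and its gradient does not vanish there. Thus $G\le Cd$ everywhere, $d\le CG$ in the part of $E$ where $G\le1$, and the level curves $G=a$ are smooth for small $a>0$. Put $\chi=\min\{1,G/\sqrt\epsilon\}$. Then
\begin{equation}\label{phichi}
\varphi\ge\frac d{d+\epsilon}\ge\frac G{G+C\epsilon}\ge\frac\chi{1+C\sqrt\epsilon}.
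\end{equation}
Let $M_a$ denote the average over the level curve $G=a$ (over $\partial E$ if $a=0$) with respect to the probability measure $|\nabla G|\,|dz|/(2\pi)$. Where $0<G\le\sqrt\epsilon$ we have $\sigma\le\epsilon+C\sqrt\epsilon<\rho$, so $u-\log\|R\|$ is constant there. Also, $u$ is constant near infinity. Green's formula therefore gives
\begin{equation}\label{jensen}
\int\chi\,d\omega=-\frac1{2\pi\sqrt\epsilon}\iint_{0<G<\sqrt\epsilon}\nabla G\cdot\nabla u
=\frac{M_0(\log\|R\|)-M_{\sqrt\epsilon}(\log\|R\|)}{\sqrt\epsilon}.
\end{equation}

Let $H$ be the bounded harmonic function in $E$ with boundary values $\log\|R\|$. Then $e^H\ge1/\epsilon$. The function $F(z)=R(z)-(z-b)^{-1}I$ is $O(|z|^{-2})$ at infinity and satisfies $\|F-R\|\le C$ on $\overline E$. So $\log\|F\|+2G-H$ is subharmonic in $E$, bounded above, and at most $\log(1+C\epsilon)$ on $\partial E$. By the maximum principle,
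\[
\|R\|\le(1+C\epsilon)e^{H-2G}+C\quad\mbox{in }E .
\]
Where $G\le1$ we have $e^{H-2G}\ge e^{-2}/\epsilon$, and so $\log\|R\|\le H-2G+C\epsilon$. Since $M_{\sqrt\epsilon}(H)=H(\infty)=M_0(\log\|R\|)$, the right side of (\ref{jensen}) is at least $2-C\sqrt\epsilon$. Together with (\ref{phichi}) this proves (\ref{mass}). Now let $\eta\to0$.
\end{proof}

\section{Relation between the Two Integrands for Matrices}\label{relation}
We now bound the amount by which $\gamma$ can fall below $\|R(\zeta)\|/(2\pi)$. By Lemma \ref{lem:disk}(ii), such a shortfall forces $\log\sigma$ to increase in the normal direction. For an $n$ by $n$ matrix, $\log\sigma$ is a difference of two logarithmic potentials of mass at most $n$, and this limits the total increase.

\begin{theorem}\label{thm:matrix}
Let $A$ be an $n$ by $n$ matrix with $\Sp(A)\subset\Omega$. Then
\begin{equation}\label{L1}
\int_{\dO}\Big|\gamma-\frac{\|R(\zeta)\|}{2\pi}\Big|\,ds\le C(n+K_0),
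\end{equation}
where $C$ is an absolute constant if $\Omega$ is convex, and depends only on $\Omega$ if $\Omega$ is smooth.
\end{theorem}

\begin{proof}
Put $P(s,w)=|\re(\nu/(\zeta-w))|$. There are $C_0<\infty$ and $x_0\in(0,\infty]$ such that, for all $w\in\mathbb C$ and $a>0$:
\begin{enumerate}
\item[(a)] the length of $\dO\cap{\cal D}(w,a)$ is at most $C_0a$;
\item[(b)] $\int_{\dO}P(s,w)\,ds\le C_0$;
\item[(c)] $|\zeta_1-\zeta_2|\le C_0|(\zeta_1+x_1\nu_1)-(\zeta_2+x_2\nu_2)|$ for boundary points $\zeta_j$ with normals $\nu_j$ and $0\le x_j\le x_0$.
\end{enumerate}
The integral in (b) is the total variation of $\arg(\zeta-w)$, and (c) says that the nearest point projection onto $\overline\Omega$ is Lipschitz. For convex regions these hold with $C_0=2\pi$ and $x_0=\infty$. For smooth regions they are standard, with constants depending on $\Omega$.

Let $q=\max\{0,1/\sigma(\zeta)-2\pi\gamma\}$. The left side of (\ref{L1}) equals $\frac1\pi\int q\,ds+J-K_C$, so by Theorem \ref{thm:upper} it suffices to bound $\int q\,ds$. Let $S$ be the set of $s$ for which $q>0$ and $\sigma(\zeta)\le\min\{\delta(\zeta)/4,x_0\}$. Off $S$ we have $q\le4/\delta(\zeta)+1/x_0$, whose integral is $8\pi K_0+L/x_0$.

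For $s\in S$ write $x=\sigma(\zeta)$, $\xi=\zeta+x\nu$ and $\delta=\delta(\zeta)$. Lemma \ref{lem:disk}(ii) gives $\sigma(\xi)^2\ge x^2(1+xq)$, where $0<xq\le1$. Since $\frac12\log(1+y)\ge y/3$ on $[0,1]$ and $\sigma$ has Lipschitz constant $1$,
\begin{equation}\label{qbound}
\frac q3\le\frac{\log\sigma(\xi)-\log\sigma(\zeta)}x,\qquad x\le\sigma(\xi)\le2x .
\end{equation}

The logarithm of the norm of the adjugate of $zI-A$ is subharmonic in $\mathbb C$ and equals $(n-1)\log|z|+o(1)$ at infinity. By Jensen's formula its Riesz measure $\beta$ has mass $n-1$ and satisfies $\int\log^+|w|\,d\beta<\infty$. The function differs from the potential of $\beta$ by an entire harmonic function of logarithmic growth, hence by a constant. If $\lambda_1,\dots,\lambda_n$ are the eigenvalues of $A$, it follows that off the spectrum
\begin{equation}\label{riesz}
\log\sigma(z)=\sum_{j=1}^n\log|z-\lambda_j|-\int\log|z-w|\,d\beta(w)+\mbox{const}.
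\end{equation}

To keep the cancellation between the two potentials, let $D={\cal D}(\zeta,\delta/2)$ and
\[
V(z)=\log\frac{\sigma(z)}\delta+\int_D\log\frac{|z-w|}\delta\,d\beta(w),\qquad z\in D .
\]
By (\ref{riesz}), $V$ is harmonic in $D$. It is negative there, because $\sigma(z)\le x+\delta/2<\delta$ and $|z-w|<\delta$. If $V(z)=\re\sum_k a_k(z-\zeta)^k$, Carath\'eodory's inequality gives $|a_k|\le2|V(\zeta)|(2/\delta)^k$ for $k\ge1$. As $x\le\delta/4$,
\[
\frac{V(\xi)-V(\zeta)}x\le\partial_\nu V(\zeta)+\frac{16x}{\delta^2}\Big(\log\frac\delta x+\int_D\log\frac\delta{|\zeta-w|}\,d\beta(w)\Big).
\]
We compute $\partial_\nu V(\zeta)$ from (\ref{riesz}) and use $16y\log(1/y)\le6$ for $0<y\le\frac14$. Then (\ref{qbound}) yields
\begin{equation}\label{pointwise}
\frac q3\le\frac6\delta+\sum_{j=1}^nP(s,\lambda_j)+\int_{\mathbb C\setminus D}P(s,w)\,d\beta(w)+\int_D(T_1+T_2)\,d\beta(w),
\end{equation}
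where
\[
T_1=\frac4\delta\log\frac\delta{|\zeta-w|},\qquad T_2=\frac1x\log^+\frac{|\zeta-w|}{|\xi-w|}.
\]
We claim that for each fixed $w$ the integrals of $T_1$ and $T_2$ over $\{s\in S:w\in D\}$ are bounded in terms of $C_0$.

If $w\in D$, then $\delta/2<\delta(w)<3\delta/2$. By (a), $\int\log^+(a/|\zeta-w|)\,ds\le C_0a$ for every $a>0$. Hence
\[
\int T_1\,ds\le\frac6{\delta(w)}\int_{\dO}\log^+\frac{2\delta(w)}{|\zeta-w|}\,ds\le12C_0 .
\]

For $T_2$ there are two cases. Suppose first that $|\xi-w|\ge|\zeta-w|/4$. Since
\[
|\xi-w|=|\zeta-w|\,\Big|1+\frac{x\nu}{\zeta-w}\Big|\ge|\zeta-w|\,(1-xP(s,w)),
\]
the inequality $\log y\le y-1$ gives $T_2\le4P(s,w)$. By (b), these $s$ contribute at most $4C_0$.

Otherwise $|\xi-w|<x/3$ and $|\zeta-w|<4x/3$. The second part of (\ref{qbound}) then shows that $2x/3<\sigma(w)<7x/3$, so that
\[
T_2\le\frac3{\sigma(w)}\log^+\frac{2\sigma(w)}{|\xi-w|}.
\]
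By (c) and (a), the set $\{s\in S:|\xi(s)-w|<a\}$ has measure at most $2C_0^2a$ for every $a>0$. These $s$ therefore contribute at most $12C_0^2$, and the claim is proved.

Now integrate (\ref{pointwise}) over $S$ and exchange the order of integration. Using (b), the claim, and the fact that $\beta$ has mass $n-1$, we obtain
\[
\frac13\int_Sq\,ds\le12\pi K_0+(18C_0+12C_0^2)\,n ,
\]
which completes the proof.
\end{proof}

\section{Applications and Examples}\label{applications}

\subsection{Comparison of the $K$ Values}

\begin{corollary}\label{cor:K}
If $\Omega$ is convex, then every bounded operator with spectrum in $\Omega$ satisfies
\[
\Knew\le K_C+\tfrac32,\qquad \Kold\le2K_C+\tfrac32 .
\]
If $A$ is an $n$ by $n$ matrix with spectrum in $\Omega$, then
\[
|\Knew-K_C|+|\Kold-2K_C|\le C(n+K_0),
\]
with $C$ absolute for convex $\Omega$ and depending only on $\Omega$ for smooth $\Omega$.
\end{corollary}

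\begin{proof}
We have $0\le\Kold-2(1+J)\le c_1/2$. Apply Theorems \ref{thm:upper} and \ref{thm:matrix}.
\end{proof}

The regions used in \cite{GW} to bound transient growth are intersections of the numerical range $W(A)$ with a half-plane or a disk. They are convex, so when the spectrum lies in their interior the corollary applies with absolute constants, even though the regions depend on $A$. For any family of matrices and convex regions with $K_C/(n+K_0)\to\infty$, we get
\[
\Kold/K_C\to2,\qquad \Knew/K_C\to1 .
\]
For comparison, the computation in \cite{GW} for $W(A)\cap{\cal D}(0,1)$ gave the ratio $70.44/36.03\approx1.96$, and the one for a (nonconvex) pseudospectrum of the Grcar matrix gave $4200/2120\approx1.98$. Our constant $C$ has not been optimized and is too large to predict these particular numbers.

The quantity $K_0$ grows only slowly as eigenvalues approach the boundary. For convex $\Omega$, property (a) in section \ref{relation} gives
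\[
K_0\le n\Big(1+\log\frac{\operatorname{diam}\Omega}{\dist(\Sp(A),\dO)}\Big).
\]

Theorem \ref{thm:matrix} also has content when $J=0$, which is the case if $\Omega$ is convex and $W(A)\subset\overline\Omega$. It then says that $K_C\le C(n+K_0)$. For a contraction and the unit disk, integrating the sharp pointwise resolvent bound of Davies and Simon \cite{DS} gives instead a multiple of the product $nK_0$.

\subsection{Jordan Blocks}
Let $\Omega$ be any smooth region, let $b\in\Omega$, and let $A=bI+aN$, where $N$ is the nilpotent Jordan block of size $n\ge2$. We show that
\begin{equation}\label{jordan}
K_C-J\to n\qquad\mbox{as }a\to\infty .
\end{equation}
Near $\dO$, the matrix $a^{1-n}R(z)$ converges, together with its derivatives, to the rank one matrix $(z-b)^{-n}N^{n-1}$. A simple nonzero singular value depends smoothly on the matrix, so $a^{n-1}\sigma(z)\to|z-b|^n$ in $C^1$ near $\dO$. For large $a$ the equation $\sigma(\zeta+r\nu)=r$ thus has a solution $r=O(a^{1-n})$, and $2\pi\gamma=1/r$ by Lemma \ref{lem:disk}. Therefore, uniformly on $\dO$,
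\[
\|R(\zeta)\|-2\pi\gamma=\frac{\sigma(\zeta+r\nu)-\sigma(\zeta)}{r\,\sigma(\zeta)}\to n\re\frac\nu{\zeta-b}.
\]
The limit has integral $2\pi n$, which proves (\ref{jordan}).

Here the resolvent norm tends to infinity uniformly on $\dO$. The case $n=2$ shows that the number $2$ in Theorem \ref{thm:large} cannot be increased, and that the coefficient of $K_C$ in Theorem \ref{thm:upper} cannot be decreased, for any smooth region. For $n\ge3$ and large $a$, the value $\Knew$ is {\em smaller} than $K_C$ by nearly $n-2$, although the normalized resolvent tends to a nilpotent rank one matrix.

\subsection{Matrices with Prescribed Eigenvalues}
Both terms on the right of (\ref{L1}) are needed, wherever the eigenvalues lie.

\begin{theorem}\label{thm:sharp}
Let $\Omega$ be smooth and convex, and let $\lambda_1,\dots,\lambda_n\in\Omega$. Then
\[
\tfrac15(n+K_0)\le\sup_A\,(K_C-J)\le C(n+K_0),
\]
where the supremum is over all $n$ by $n$ matrices with these eigenvalues and $C$ is absolute.
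\end{theorem}

\begin{proof}
The upper bound follows from Theorem \ref{thm:matrix}. The diagonal matrix has $J=0$ and $K_C=K_0$. Since $\max\{K_0,n/4\}\ge(n+K_0)/5$, it suffices to find a matrix with $J=0$ and $K_C\ge n/4$.

Let $\Phi$ map $\Omega$ conformally onto the unit disk, and let $B$ be the Blaschke product with zeros $\Phi(\lambda_j)$, composed with $\Phi$. Let $A$ be $\Phi^{-1}$ applied to the compressed shift with eigenvalues $\Phi(\lambda_j)$. By Sarason's theorem \cite{Sar},
\[
\|f(A)\|=\min_{g\in H^\infty(\Omega)}\ \sup_\Omega|f-Bg|,\qquad f\in H^\infty(\Omega).
\]
In particular $\sigma(\zeta+x\nu)\ge x$ for all $x>0$, so $J=0$ by Lemma \ref{lem:disk}.

Fix $\zeta\in\dO$ and put $M=\|R(\zeta)\|$. Since $R(\zeta)$ is a polynomial in $A$, there is $f\in H^\infty(\Omega)$ with $f(A)=R(\zeta)$ and $|f|\le M$. The function $1-(\zeta-z)f(z)$ annihilates $A$, so it equals $Bg$ with $g\in H^\infty(\Omega)$. Almost everywhere on $\dO$,
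\[
|g(z)|\le1+M|\zeta-z|\le\sqrt2\,|\nu+M(\zeta-z)|,
\]
the second inequality holding because $\re(\bar\nu(\zeta-z))\ge0$ on $\overline\Omega$. The function $\nu+M(\zeta-z)$ has no zero in $\overline\Omega$, so the maximum principle gives $|g(z)|\le\sqrt2\,(1+M|\zeta-z|)$ in $\Omega$. With $a=1/(2M)$ it follows that
\[
|B(z)|\ge\frac{1-M|\zeta-z|}{\sqrt2\,(1+M|\zeta-z|)}\ge\frac1{3\sqrt2},\qquad z\in\Omega\cap{\cal D}(\zeta,a).
\]
On this set $-\log|B|$ is harmonic and at most $\log(3\sqrt2)$, and it vanishes on $\dO$. The set lies in a half-disk of radius $a$ centered at $\zeta$, in which the harmonic measure of the semicircle has inward normal derivative $4/(\pi a)$ at $\zeta$. Comparison gives
\[
|B'(\zeta)|\le\frac{8M}\pi\log(3\sqrt2)\le4\|R(\zeta)\| .
\]
Since $\int_{\dO}|B'|\,ds=2\pi n$, we conclude that $K_C\ge n/4$.
\end{proof}

\subsection{Removing Many Disks}
Without control of the geometry, the factor $2$ in $J\le2K_C$ cannot be reduced, even for normal matrices. Fix $0<\eta<\frac12$. Let $A$ be a unitary matrix such that each point of the unit circle is within $\eta$ of an eigenvalue. Obtain $\Omega$ from ${\cal D}(0,2)$ by removing finitely many disjoint closed disks contained in ${\cal D}(0,\eta)$. Their total perimeter $\ell$ can be made arbitrarily large.

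On the boundary of a hole, $\|R(\zeta)\|\le1/(1-\eta)$. Choose an eigenvalue $\lambda$ with $|\lambda-\nu|\le\eta$. Then $(\lambda-\zeta)/\nu$ is within $2\eta$ of $1$, and so $\pi\gamma\ge\re(\nu/(\lambda-\zeta))\ge1/(1+2\eta)$. Thus
\[
K_C\le2+\frac\ell{2\pi(1-\eta)},\qquad J\ge\frac\ell{\pi(1+2\eta)} .
\]
Letting $\ell\to\infty$ and then $\eta\to0$ gives $J/K_C\to2$, with $K_C\to\infty$. Since $\Kold\ge2J$, the factor $4$ allowed in \cite{GW} cannot be lowered for general regions.

\section{Summary and Concluding Remarks}\label{summary}
On convex regions the double layer integral $J$ is smaller than the Cauchy integral $K_C$ for every operator. On a smooth region it can be larger only by a geometric constant. For $n$ by $n$ matrices on these regions, the two integrands agree in $L^1$ up to a multiple of $n+K_0$. The agreement observed in \cite{GW} is therefore forced, in the mean, once $K_C$ is large compared with that error term. It requires no assumption on the singular values or singular vectors of the resolvent.

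We have not determined the largest number that can replace $\frac12$ in (\ref{convex}) for all convex regions. It lies between $\frac12$ and $1$, and for disks it is $1$. For nonconvex regions that vary with $A$, such as pseudospectra, our constants depend on the shape of the region, and it would be useful to have estimates there in terms of the dimension alone.

\end{document}
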